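\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\def \tr {\mathop{\rm tr}\nolimits}
\def \re {\mathop{\rm Re}\nolimits}
\def \Cov {\mathop{\rm Cov}\nolimits}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\av}[1]{\langle\!\langle #1\rangle\!\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\title{\Large \textbf{On Gaussian models for the noncentral Wishart distribution}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The eigenvalue density of the $m\times m$ noncentral Wishart distribution, with $n$ degrees of freedom and scalar covariance, makes sense for every $\beta>0$. We determine when it is the law of the roots of a characteristic polynomial whose coefficients are homogeneous polynomials in a Gaussian vector, the mean being linear in the square roots of the $m$ noncentralities. No algebra and no invariance are assumed. Every such model comes from an isoparametric submanifold. For $m\geq3$ it comes from a symmetric space, so that $\beta\in\{1,2,4\}$ or $(m,\beta,n)=(3,8,9/4)$. In particular, the conjectured octonion formula has no such model when $m\geq3$ and $n$ is an integer. The admissible parameters for $m=2$ are also found. For $m=3$ we construct an octonion model for noncentralities of rank two, so the full rank hypothesis cannot be dropped.
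\end{abstract}

\section{Introduction}\label{sec1}

The real, complex and quaternion Wishart distributions are described by one family of formulas, indexed by the dimension $\beta=1,2,4$ of the algebra. \citet{dg:10} developed the noncentral theory in this form. They included the octonions, $\beta=8$, with the warning that this case is largely conjectural. \citet{f:17} confirmed the central eigenvalue density for $2\times2$ octonion matrices, and observed numerically that a natural $3\times3$ construction is not positive definite. The densities themselves are legitimate, both on the cone of the Albert algebra \citep{fk:94} and, as eigenvalue densities with scalar covariance, for all $\beta>0$ \citep{bf:97,f:13}. What is in doubt is whether they describe a Gaussian sample.

The failure of one construction does not settle this, since another product, determinant or algebra might succeed. Indeed, when $\beta$ and $\beta n$ are integers, the bidiagonal model of \citet{de:02} has a characteristic polynomial that is polynomial in Gaussian variables, and it gives the central law in every size. That model also accommodates a perturbation of rank one \citep{bv:13}. For higher rank, \citet{bv:16} found that their band models do not readily extend beyond $\beta=1,2,4$, and asked for models with general $\beta$.

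We consider all characteristic polynomials whose coefficients are homogeneous polynomials in a Gaussian vector of any finite dimension. We require the noncentral law only along one $m$-dimensional linear family of means, which plays the part of the diagonal matrices. We prove that this forces the generic level sets of the eigenvalues to be isoparametric submanifolds, and we deduce the complete list of admissible $(m,\beta,n)$. The result is an analogue of Hurwitz's theorem with a probability law as its hypothesis. It does not concern constructions that extract eigenvalues at intermediate steps, such as those of \citet{fr:05} and \citet{dekv:13}, which work for all $\beta$.

That symmetric spaces give such models is classical; see \citet{kt:04} for the matrix cases. It is also known that algebras of polynomials preserved by the Laplacian have strong geometric properties \citep{t:85,mr:20}. Our hypothesis, however, gives information about the Laplacian only on an $m$-dimensional subspace of a space of dimension at least $\beta mn$. The main work is to pass from that subspace to the whole space. The final list then follows from the theorems of \citet{th:91} and \citet{s:99}.

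Section \ref{sec2} gives the definitions, the geometric results that we quote, and some lemmas on spectral maps. Section \ref{sec3} proves the rigidity theorem. Section \ref{sec4} obtains the admissible parameters, and treats noncentralities of lower rank and the octonion case.

\section{Preliminary results}\label{sec2}

\subsection{Notation and Gaussian models}\label{sec21}

Let $m\geq2$ be an integer, let $\beta>0$ and $n>m-1$ be real, and put
$$
\gamma=\beta(n-m+1)-1 .
$$
For $\omega\in[0,\infty)^m$, let $\mathcal L_m^\beta(n,\omega)$ be the law on $\lambda_1>\dots>\lambda_m>0$ with density
\begin{equation}\label{law}
c\,e^{-\sum_i(\lambda_i+\omega_i)/2}\prod_i\lambda_i^{(\gamma-1)/2}\prod_{i<j}(\lambda_i-\lambda_j)^\beta
\sum_{k=0}^\infty\sum_{\kappa\vdash k}
\frac{C_\kappa^\beta(\lambda)\,C_\kappa^\beta(\omega)}{4^k\,k!\,[\beta n/2]^\beta_\kappa\,C_\kappa^\beta(1^m)} .
\end{equation}
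Here $c$ does not depend on $\omega$, $[a]^\beta_\kappa=\prod_i(a-(i-1)\beta/2)_{\kappa_i}$, partitions have at most $m$ parts, and the Jack polynomials are normalised by $\sum_{\kappa\vdash k}C^\beta_\kappa(\lambda)=(\sum\lambda_i)^k$. This is the eigenvalue law associated with \citet[Corollary 3.1]{dg:10} when $\mathbf\Sigma=\beta\mathbf I$ and $\omega$ is the spectrum of $\beta\mathbf\Omega$.

\begin{defn}\label{model}
Let $1\leq r\leq m$. A \emph{Gaussian model of rank $r$} for $(m,\beta,n)$ consists of a finite-dimensional Euclidean space $\cE$, vectors $M_1,\dots,M_r\in\cE$, and a polynomial
$$
P(z,u)=z^m-P_1(u)z^{m-1}+\dots+(-1)^mP_m(u),
$$
where $P_k$ is real and homogeneous of degree $2k$ on $\cE$, with the following property. If $X$ is standard Gaussian in $\cE$, then for all $x$ in some nonempty open subset of $\R^r$ the roots of $P(z,X+\sum x_iM_i)$ have the law $\mathcal L^\beta_m(n,(x_1^2,\dots,x_r^2,0,\dots,0))$. The model is \emph{full} if $r=m$.
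\end{defn}

By continuity, the roots $\lambda_1(u)\geq\dots\geq\lambda_m(u)$ are then real and nonnegative for every $u$. The basic example is $P(z,\mathbf X)=\det(z\mathbf I-\mathbf X^*\mathbf X)$, with the diagonal matrix units as the $M_i$.

Throughout, $W$ is a reflection group on $\R^m$. It is the group $B_m$ of signed permutations, the group $S_m$ of permutations, or the stabiliser of a point in one of these. Thus, up to signs of coordinates, $W$ is a product of groups $S_j$ and $B_j$. An \emph{invariant} is a $W$-invariant polynomial, and $\cC$ is a closed chamber. The set $R$ of \emph{roots} contains one unit normal to each reflecting hyperplane, and a point on none of these hyperplanes is \emph{regular}. We put $k_\alpha=\beta$ for $\alpha=(e_i\pm e_j)/\sqrt2$ and $k_\alpha=\gamma$ for $\alpha=e_i$, and define
$$
L=\Delta+\sum_{\alpha\in R}\frac{k_\alpha}{\ip{\alpha}{y}}\,\partial_\alpha .
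$$
This operator maps invariants to invariants and lowers degrees by two. For $W=B_m$ we have $m+\sum k_\alpha=\beta mn$, and the moments of (\ref{law}) are
\begin{equation}\label{mom}
\mathbb E f(\sqrt{\lambda_1},\dots,\sqrt{\lambda_m})=(e^{L/2}f)(\sqrt{\omega_1},\dots,\sqrt{\omega_m})
\end{equation}
for every invariant $f$. This is the integration formula for generalised Laguerre polynomials, see \citet[Section 4]{bf:97} and \citet[eq.\ (5.11)]{f:13}. These moments determine the law, because the $W$-symmetrised law of $\sqrt\lambda$ has exponential moments.

\subsection{Isoparametric submanifolds}\label{sec22}

Let $\cM\subset\cE$ be a compact connected submanifold of codimension $m$, with a parallel orthonormal normal frame $\nu_1,\dots,\nu_m$. Write $\xi_w=\sum w_i\nu_i$. We call $\cM$ \emph{isoparametric of type $(R,k)$} if there is a regular $w_0$ such that $\xi_{w_0}(u)=u$ on $\cM$, and each tangent space is a direct sum of subspaces of dimensions $k_\alpha$, $\alpha\in R$, on which $d\xi_w$ is multiplication by $\ip{\alpha}{w}/\ip{\alpha}{w_0}$. For $W=B_m$ we say \emph{of type $(m;\beta,\gamma)$}.

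Every point of $\cE$ has the form $\xi_w(u)$, as one sees by taking a nearest point $u\in\cM$. The \emph{radial map} of $\cM$ sends $\xi_w(u)$ to the point of $Ww$ in $\cC$. We quote the following results.

\begin{itemize}
\item[(I1)] \citep{t:85}. For $\cM$ of type $(m;\beta,\gamma)$ the radial map $\sigma$ is well defined. If $f$ is a homogeneous invariant, $f\circ\sigma$ is a homogeneous polynomial of the same degree. For $m\geq3$, $\cM$ is full and irreducible, because its Coxeter group, $B_m$ if $\gamma>0$ and $D_m$ if $\gamma=0$, acts irreducibly on $\R^m$.

\item[(I2)] \citep{th:91,d:85,pt:87}. A compact, connected, full, irreducible isoparametric submanifold of codimension at least three is a principal orbit of the isotropy representation of an irreducible symmetric space. Conversely, such orbits are isoparametric. Their reflecting hyperplanes are the kernels of the restricted roots, and $k_\alpha$ is the sum of the multiplicities of the positive restricted roots with kernel $\alpha^\perp$.

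\item[(I3)] \citep{c:39}. An isoparametric hypersurface of a sphere with three distinct principal curvatures has multiplicity $1$, $2$, $4$ or $8$.

\item[(I4)] \citep{m:80,fkm:81,s:99}. For positive integers $\beta,\gamma$, the submanifolds of type $(2;\beta,\gamma)$ are the compact connected isoparametric hypersurfaces of spheres with four principal curvatures, of multiplicities $\beta,\gamma,\beta,\gamma$. They exist if and only if $(\beta,\gamma)$ is $(2,2)$, $(4,5)$ or $(5,4)$, or $2^{\phi(\min(\beta,\gamma)-1)}$ divides $\beta+\gamma+1$. Here $\phi(l)$ counts the $s\in\{1,\dots,l\}$ congruent to $0,1,2$ or $4$ modulo $8$.
\end{itemize}

\subsection{Spectral maps}\label{sec23}

A map $\sigma:\cE\to\cC$ is \emph{spectral} if, for each homogeneous invariant $f$, the function $f^\sigma=f\circ\sigma$ is a homogeneous polynomial of the same degree. It is then continuous, positively homogeneous, and analytic where $\sigma(u)$ is regular. The choice of chamber is immaterial, since composing $\sigma$ with an element of $W$ changes no $f^\sigma$. We call $\sigma$ \emph{normalised} if $|\sigma(u)|=|u|$.

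For a factor $S_j$ or $B_j$ of $W$, the polynomial $\prod(z-\sigma_i(u))$ or $\prod(z^2-\sigma_i(u)^2)$ is hyperbolic, that is, homogeneous in $(z,u)$ with only real roots in $z$. The sum of the $l$ largest roots of such a polynomial is a convex function of $u$ \citep[Corollary 3.3]{bgls:01}, and the sum of all roots is linear. Hence
\begin{equation}\label{convex}
u\mapsto\ip{w}{\sigma(u)}\quad\mbox{is convex for every } w\in\cC .
\end{equation}
Part (a) of the next lemma is also taken from that paper.

\begin{lem}\label{lip}
Let $\sigma$ be a normalised spectral map.
\begin{itemize}
\item[(a)] $\ip uv\leq\ip{\sigma(u)}{\sigma(v)}$, so $\sigma$ is $1$-Lipschitz. In case of equality, written $u\sim v$, we have $\sigma(u+tv)=\sigma(u)+t\sigma(v)$ for $t\geq0$.
\item[(b)] $|\nabla f^\sigma(u)|\leq|\nabla f(\sigma(u))|$. If the restriction of $f^\sigma$ to a subspace $U$ has a gradient of length $|\nabla f(\sigma(u))|$ at $u\in U$, then $\nabla f^\sigma(u)\in U$.
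\end{itemize}
\end{lem}
\begin{proof}
Put $w=\sigma(u+v)$. By (\ref{convex}), $|w|^2\leq\ip{w}{\sigma(u)+\sigma(v)}$. Hence $|u+v|\leq|\sigma(u)+\sigma(v)|$, and equality forces $w=\sigma(u)+\sigma(v)$. With homogeneity this gives (a). Part (b) follows from the Lipschitz bound.
\end{proof}

Let $\iota$ be a linear map from a subspace of $\R^m$ to $\cE$. We say that $\sigma$ is \emph{exact along $\iota$} if
\begin{equation}\label{exact}
\Delta^jf^\sigma(\iota x)=L^jf(x)
\end{equation}
for all invariants $f$, all $j\geq0$ and all $x$ in that subspace. If the subspace is $\R^m$, we say simply that $\sigma$ is \emph{exact}.

In a Gaussian model, $\sigma=\sqrt\lambda$ is spectral for $B_m$, and $\mathbb Ef^\sigma(X+u)=e^{\Delta/2}f^\sigma(u)$. Comparing with (\ref{mom}) gives a polynomial identity in $x$, which we separate by degrees. Thus the condition in Definition \ref{model} is equivalent to exactness along $\iota x=\sum x_iM_i$, and it holds for all $x\in\R^r$.

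\begin{lem}\label{red}
If $\sigma$ is exact along some $\iota$, there is an orthogonal projection $\Pi$ of rank $N=m+\sum_{\alpha\in R}k_\alpha$ with $|\sigma(u)|=|\Pi u|$ and $\sigma=\sigma\circ\Pi$.
\end{lem}
\begin{proof}
Let $a_i$ be the eigenvalues of the quadratic form $|\sigma|^2$. By (\ref{exact}) at $x=0$, $\mathbb E|\sigma(X)|^{2j}=N(N+2)\cdots(N+2j-2)$. So $\prod(1-2ta_i)=(1-2t)^N$ for small $t$. Hence $N$ of the $a_i$ equal $1$ and the others vanish. Each polynomial $f^\sigma$ is bounded, and therefore constant, on the cosets of $\ker\Pi$.
\end{proof}

We may therefore replace $(\cE,\iota)$ by $(\Pi\cE,\Pi\iota)$. Then $\sigma$ is normalised and $\iota$ is an isometry, which we regard as an inclusion.

The next lemma concerns the localisation of a hyperbolic polynomial in the sense of \citet{abg:70}. Its point is that localisation preserves exactness.

\begin{lem}\label{loc}
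Let $\sigma$ be normalised and exact along $\iota$, and let $x_0\in\cC$ lie in the domain of $\iota$. Let $W'$ be the stabiliser of $x_0$, with roots $R'=R\cap x_0^\perp$ and operator $L'$. Then
$$
\sigma'(u)=\lim_{t\to\infty}\{\sigma(tx_0+u)-tx_0\}
$$
is a spectral map for $W'$, exact along $\iota$. If $|\sigma'(u)|=|u|$, then $f^\sigma(u)=f(\sigma'(u))$ for every $W$-invariant $f$.
\end{lem}
\begin{proof}
The limit is the directional derivative of $\sigma$ at $x_0$. It exists by (\ref{convex}) and lies in the chamber of $W'$ containing $\cC$.

Let $f$ be a homogeneous $W'$-invariant of degree $q$. Choose a polynomial $\chi$ with $\chi(x_0)=1$ that vanishes to order $q+1$ at the other points of $Wx_0$, and put
$$
\tilde f(y)=|W'|^{-1}\sum_{g\in W}\chi(gy)f(gy-x_0).
$$
This is $W$-invariant and $\tilde f(x_0+y)=f(y)+O(|y|^{q+1})$. Hence
$$
\tilde f^\sigma(x_0+\epsilon u)=\epsilon^qf(\sigma'(u))+o(\epsilon^q),\qquad\epsilon\downarrow0 .
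$$
So $f\circ\sigma'$ is the Taylor term of degree $q$ of $\tilde f^\sigma$ at $x_0$, and $\sigma'$ is spectral. The operator $L-L'$ is $W'$-invariant, of first order, and analytic at $x_0$. Therefore the terms of degree $q-2j$ in $\Delta^j\tilde f^\sigma(x_0+x)=L^j\tilde f(x_0+x)$ give (\ref{exact}) for $\sigma'$.

Now let $|\sigma'(u)|=|u|$. Differentiating $|\sigma|^2$ at $x_0$ gives $\ip{x_0}{\sigma'(u)}=\ip{x_0}{u}$. Thus $z=\sigma(tx_0+u)$ and $z'=tx_0+\sigma'(u)$ have equal length. For large $t$ we have $z'\in\cC$, and (\ref{convex}) gives $\ip{z'}{z}\geq\ip{z'}{z'}$. So $z=z'$. The resulting identity $f^\sigma(tx_0+u)=f(tx_0+\sigma'(u))$ is polynomial in $t$, and we may put $t=0$.
\end{proof}

Suppose now that $\sigma$ is normalised and exact, and write $\fa=\iota\R^m$. A \emph{subsystem} $R'$ is the intersection of $R$ with a linear subspace. For each one, fix $x_0$ with $R\cap x_0^\perp=R'$, and apply Lemma \ref{loc} in a chamber containing $x_0$. Let $U_{R'}$ be the range of the projection that Lemma \ref{red} assigns to $\sigma'$. It contains $\fa$, because $|\sigma'(x)|=|x|$ there. On $U_{R'}$ the map $\sigma'$ is normalised and exact, and $f^\sigma=f^{\sigma'}$ for $W$-invariant $f$. Put $U_\alpha=U_{\{\alpha\}}$ and $V_\alpha=U_\alpha\cap\fa^\perp$.

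If a polynomial $f$ is invariant under the reflection in $\alpha^\perp$, define a polynomial on $U_\alpha$ by
$$
f_\alpha(x+v)=f\Big(x-\ip\alpha x\alpha+\sqrt{\ip\alpha x^2+|v|^2}\;\alpha\Big),\qquad x\in\fa,\ v\in V_\alpha .
$$

\begin{lem}\label{peirce}
Let $\sigma$ be normalised and exact. Then $\dim V_\alpha=k_\alpha$, so each $k_\alpha$ is a nonnegative integer. There are orthogonal decompositions
$$
\cE=\fa\oplus\bigoplus_{\alpha\in R}V_\alpha,\qquad U_{R'}=\fa\oplus\bigoplus_{\alpha\in R'}V_\alpha .
$$
For every invariant $f$,
\begin{equation}\label{star}
f^\sigma=f_\alpha\quad\mbox{and}\quad\nabla f^\sigma=\nabla f_\alpha\in U_\alpha\qquad\mbox{on } U_\alpha .
\end{equation}
For $\alpha\in R'$, (\ref{star}) also holds for $\sigma'$ and $W'$-invariant $f$.
\end{lem}
\begin{proof}
The dimension is given by Lemma \ref{red}. Take $R'=\{\alpha\}$ and $e\in\fa$ with $e\perp\alpha$. The function $\ip e{\sigma'(u)}$ is linear, has norm at most $|e|$, and equals $|e|^2$ at $u=e$. So it is $\ip eu$. Together with $|\sigma'(u)|=|u|$ on $U_\alpha$, this gives $f^\sigma=f_\alpha$. The gradient of $f_\alpha$ has length $|\nabla f(\sigma(u))|$, so Lemma \ref{lip}(b) completes (\ref{star}).

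Now let $R'$ be arbitrary and $v\in V_\alpha$. Computing $\sigma(tx_0+v)$ from (\ref{star}) gives $|\sigma'(v)|=|v|$ if $\alpha\in R'$, and $\sigma'(v)=0$ otherwise. Accordingly $V_\alpha\subset U_{R'}$ or $V_\alpha\perp U_{R'}$. In particular the $V_\alpha$ are mutually orthogonal, and the decompositions follow by counting dimensions. For the last statement, take lowest Taylor terms at $x_0$ in $\tilde f^\sigma=\tilde f_\alpha$, and apply Lemma \ref{lip}(b) again.
\end{proof}

\begin{lem}\label{energy}
Let $\sigma$ be normalised and exact. If a homogeneous invariant $f$ of degree $q\geq1$ satisfies $\Delta f^\sigma=(Lf)^\sigma$, then $|\nabla f^\sigma|^2=(|\nabla f|^2)^\sigma$.
\end{lem}
\begin{proof}
The polynomial $H=(|\nabla f|^2)^\sigma-|\nabla f^\sigma|^2$ is homogeneous of degree $2q-2$, and is nonnegative by Lemma \ref{lip}(b). By hypothesis, $2H=(L(f^2))^\sigma-\Delta(f^2)^\sigma$. So $\Delta^{q-1}H=0$ by (\ref{exact}). Thus $\mathbb EH(X)=0$, and $H=0$.
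\end{proof}

\section{Rigidity of the noncentral Wishart distribution}\label{sec3}

We first treat root systems of rank two, and then assemble them. The main case is $B_2$. There we expand a quartic at four extreme points, in the manner of \citet{ot:75}. This gives twelve nonnegative polynomials, and exactness shows that their means add up to zero.

\begin{lem}\label{B2}
Let $W=B_2$, let $\sigma$ be normalised and exact, and let $f=\rho^4\cos4\theta$ in polar coordinates. Then $\Delta f^\sigma=(Lf)^\sigma$.
\end{lem}
\begin{proof}
The reflecting lines have angles $\theta_a=a\pi/4$, $a=0,1,2,3$; indices are read modulo $4$. Their spaces $V_a$ have dimensions $k_0=k_2=\gamma$ and $k_1=k_3=\beta$. Put
$$
\epsilon_a=(-1)^a,\quad t_a=\rho\cos(\theta-\theta_a),\quad s_a=\rho\sin(\theta-\theta_a),\quad K=\beta+\gamma,\quad J=\beta-\gamma .
$$
Then $f=\epsilon_a(t_a^4-6t_a^2s_a^2+s_a^4)$ for each $a$, and $Lf=8J\rho^2$. Write $F=f^\sigma$ and $u=x+v$, with $v=\sum v_a$. We must show that $\Delta F=8J|u|^2$.

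By (\ref{star}), the terms of $F$ involving at most one $v_a$ are known, and no term involves exactly two of the $v_a$ while being linear in one of them. Hence
$$
F=f+B+T+Q,\qquad B=\sum_a\epsilon_a(2s_a^2-6t_a^2)|v_a|^2 .
$$
Here $T$ is a sum of four terms, each linear in $x$ and in three distinct $v_a$. The quartic $Q(v)$ is the sum of $\sum\epsilon_a|v_a|^4$, of biquadratic forms $Q_{bc}(v_b,v_c)$ for the six pairs $\{b,c\}$, and of terms of multidegrees $(2,1,1)$ and $(1,1,1,1)$.

\smallskip\noindent\emph{Step 1: inequalities.} We have $|u|^4-\epsilon_aF(u)\geq0$. Let $y=\sum_{b\neq a}v_b$. When $s_a=0$ and $v_a=0$, this expression equals $-\epsilon_aT+|y|^4-\epsilon_aQ(y)$. It is affine in $t_a$, so $T$ vanishes there. Therefore
$$
T=8\sum_ds_d\tau_d ,
$$
where $\tau_d$ is trilinear in the three vectors other than $v_d$.

Next replace $(s_a,v_a)$ by $(s_a,v_a)/t_a$ and let $t_a\to\infty$. The inequality becomes
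$$
8(s_a^2+|v_a|^2)-8s_a(|v_{a+1}|^2-|v_{a-1}|^2)-8\epsilon_a\ip{\Lambda_a(y)}{v_a}+|y|^4-\epsilon_aQ(y)\geq0,
$$
where $\Lambda_a(y)\in V_a$ is defined by $\ip{\Lambda_a(y)}{v_a}=\sum_{d\neq a}\sin(\theta_a-\theta_d)\tau_d$. Minimising over $s_a$ and $v_a$ gives
\begin{equation}\label{delta}
\delta_a(y):=|y|^4-\epsilon_aQ(y)-2(|v_{a+1}|^2-|v_{a-1}|^2)^2-2|\Lambda_a(y)|^2\geq0 .
\end{equation}
Let $\{a,b,c,d\}=\{0,1,2,3\}$, and let $N_d(v_b,v_c)$ be the squared norm of the linear form $\tau_d(v_b,v_c,\cdot)$. Then
\begin{equation}\label{pairs}
\delta_a(v_b+v_c)=
\begin{cases}
2|v_b|^2|v_c|^2-\epsilon_aQ_{bc}-N_d(v_b,v_c), & c=b\pm1,\\
6|v_b|^2|v_c|^2-\epsilon_aQ_{bc}-2N_d(v_b,v_c), & c=b+2 .
\end{cases}
\end{equation}
Take $v$ standard Gaussian. Put $S=\sum_d\|\tau_d\|^2$, with Hilbert--Schmidt norms, and $Z=\mathbb E(Q_{02}-Q_{13})$. Each adjacent pair $\{b,c\}$ occurs in (\ref{pairs}) for two values of $a$, with opposite signs $\epsilon_a$. So the means of the eight polynomials of the first kind add up to $16\beta\gamma-2S$. Those of the four of the second kind add up to $12(\beta^2+\gamma^2)+2Z-2S$. The total is
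\begin{equation}\label{total}
12(\beta^2+\gamma^2)+16\beta\gamma-(4S-2Z).
\end{equation}

\smallskip\noindent\emph{Step 2: the total vanishes.} Let $\av{\cdot}$ denote the mean over $v$ and over $x$ uniform on the unit circle. On a form of degree $2j$ in $v$, the operator $\Delta_v^j$ gives $2^jj!$ times the Gaussian mean. On a form of degree $l$ in $x$, the operator $\Delta_x$ multiplies the circular mean by $l^2$.

Since $\dim\cE=2K+2$ and $L(f^2)=16J\rho^2f+32\rho^6$, we find
$$
L^2f=32J(K+1),\qquad L^3(f^2)=1536(K+3)(J^2+2K+4)\rho^2 .
$$
By (\ref{exact}) these equal $\Delta^2F$ and $\Delta^3(F^2)$ on $\fa$. Averaging over the circle gives
\begin{align*}
32J(K+1)&=16\av B+8\av Q,\\
1536(K+3)(J^2+2K+4)&=36864\av{f^2}+3456\av{2fB}\\
&\quad+384\av{B^2+2fQ}+48\av{T^2+2BQ}.
\end{align*}
On the unit circle, $B=-\sum\epsilon_a\{2+4\cos2(\theta-\theta_a)\}|v_a|^2$. Thus
\begin{gather*}
\av{f^2}=\tfrac12,\qquad\av{fB}=\av{fQ}=0,\qquad\av{T^2}=32S,\\
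\av B=4J,\qquad\av{B^2}=16J^2+48K,
\end{gather*}
and the first equation gives $\av Q=4J(K-1)$. If $h$ is homogeneous of degree $l$ in $v_a$, then $\Cov(|v_a|^2,h)=l\,\mathbb Eh$. Hence
\begin{align*}
\av{BQ}&=\av B\av Q-8\sum_ak_a(k_a+2)-8Z\\
&=16J^2(K-1)-16(\beta^2+\gamma^2)-32K-8Z .
\end{align*}
On substituting in the second equation, the terms in $J^2$ cancel, and we obtain
$$
4S-2Z=8K^2+4(\beta^2+\gamma^2)=12(\beta^2+\gamma^2)+16\beta\gamma .
$$
So (\ref{total}) is zero, and all twelve polynomials (\ref{pairs}) vanish.

As $\delta_a\geq0$, its gradient also vanishes on each $V_b\oplus V_c$. A quartic monomial in three groups of variables has degree at most one in some group. It follows that $\delta_a\equiv0$.

\smallskip\noindent\emph{Step 3: the Laplacian.} The polynomials $f$ and $T$, and the part of $Q$ of multidegree $(1,1,1,1)$, are harmonic. Also $\Delta B=8J|x|^2-8\sum\epsilon_a|v_a|^2$.

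Fix $b$ and put $n_d=\|\tau_d(v_b,\cdot,\cdot)\|^2$. The vanishing of (\ref{pairs}) gives
\begin{align*}
Q_{b,b\pm1}&=-\epsilon_b\{2|v_b|^2|v_{b\pm1}|^2-N_{b+2}(v_b,v_{b\pm1})\},\\
Q_{b,b+2}&=-\epsilon_b\{6|v_b|^2|v_{b+2}|^2-2N_{b+1}(v_b,v_{b+2})\}.
\end{align*}
Adding the two equations for the pair $\{b,b-1\}$ and averaging over $v_{b-1}$ gives $n_{b+1}+n_{b+2}=4k_{b+1}|v_b|^2$. The part of $\Delta F$ quadratic in $v_b$ is therefore
\begin{multline*}
\epsilon_b\{-8+4(k_b+2)\}|v_b|^2-2\epsilon_b\{(4k_{b+1}+6k_b)|v_b|^2-2n_{b+1}-2n_{b+2}\}\\
=8\epsilon_b(k_{b+1}-k_b)|v_b|^2=8J|v_b|^2 .
\end{multline*}

The part of $\Delta F$ bilinear in $v_b,v_c$ comes from the terms of $Q$ that are linear in $v_b,v_c$ and quadratic in $v_d$ or $v_a$. The former are read from $\delta_a=0$ in (\ref{delta}), and the latter from $\delta_d=0$. Their joint contribution is
$$
-8\,\ip{\tau_c(v_b,\cdot,\cdot)}{\tau_b(v_c,\cdot,\cdot)}\sum_{i\in\{a,d\}}\epsilon_i\sin(\theta_i-\theta_b)\sin(\theta_i-\theta_c).
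$$
The sum may be extended to all four indices, since the added terms vanish. It then equals $\frac12\sum_i(-1)^i\{\cos(\theta_b-\theta_c)-\cos(i\pi/2-\theta_b-\theta_c)\}=0$. Thus $\Delta F=8J|u|^2$.
\end{proof}

\begin{lem}\label{ranktwo}
Let $\sigma$ be normalised and exact, and let $R$ have rank one or two. Then $\Delta f^\sigma=(Lf)^\sigma$ and $|\nabla f^\sigma|^2=(|\nabla f|^2)^\sigma$ for every invariant $f$.
\end{lem}
\begin{proof}
The second identity follows from the first, applied to $f$ and $f^2$. In rank one, the first is the formula for the radial Laplacian, by (\ref{star}).

Let the rank be two. As in Lemma \ref{peirce}, $\ip e{\sigma(u)}=\ip eu$ for $e\in\fa$ orthogonal to $R$. The remaining component of $\sigma$ is bounded, hence constant, along these directions $e$. They therefore split off, and we may disregard them. The system $R$ is $A_1\times A_1$, $A_2$ or $B_2$. In the first case, (\ref{star}) shows that the quadratic form $\ip\alpha\sigma^2$ is $\ip\alpha x^2+|v_\alpha|^2$, and we have a product of two cases of rank one.

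In the other cases the invariants are generated by $\rho^2$ and $f=\rho^q\cos q\theta$, with $q=3$ or $4$. It suffices to prove $\Delta f^\sigma=(Lf)^\sigma$ for this $f$. The general identity then follows from the chain rule, Lemma \ref{energy}, Euler's identity and the value of $\dim\cE$.

For $q=4$ this is Lemma \ref{B2}. For $q=3$, (\ref{star}) shows that $f^\sigma$ is the sum of $f(x)$, of terms $\ell_\alpha(x)|v_\alpha|^2$ with $\ell_\alpha$ linear, and of a trilinear form in the three $v_\alpha$. So $\Delta f^\sigma$ depends only on $x$. On $\fa$ it equals $Lf$, which vanishes because the plane has no nonzero linear invariant.
\end{proof}

\begin{lem}\label{glue}
Let $\sigma$ be normalised and exact. Then $\Delta f^\sigma=(Lf)^\sigma$ for every homogeneous invariant $f$ of degree three or four.
\end{lem}
\begin{proof}
Fix $\alpha\in R$, and let $R'\ni\alpha$ be a subsystem of rank one or two. Write $L_{R'}$ for its operator, and $\Delta_{R'}$ for the Laplacian in the directions of $U_{R'}$. On $U_{R'}$ we have $f^\sigma=f^{\sigma'}$. By Lemmas \ref{ranktwo} and \ref{lip}(b), $\nabla f^\sigma=\nabla f^{\sigma'}$ there as well. Hence, on $U_\alpha$,
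$$
\Delta_{R'}\nabla f^\sigma=\nabla(L_{R'}f)^{\sigma'}=\nabla(L_{R'}f)_\alpha .
$$
Every root other than $\alpha$ lies in exactly one subsystem of rank two containing $\alpha$. Summing over these subsystems,
$$
\Delta=\Delta_{\{\alpha\}}+\sum_{R'}(\Delta_{R'}-\Delta_{\{\alpha\}}),\qquad
L=L_{\{\alpha\}}+\sum_{R'}(L_{R'}-L_{\{\alpha\}}).
$$
So $\nabla\Delta f^\sigma=\nabla(Lf)_\alpha=\nabla(Lf)^\sigma$ on $U_\alpha$. The form $\Delta f^\sigma-(Lf)^\sigma$ has degree one or two, and its gradient vanishes on subspaces that span $\cE$. It is therefore zero.
\end{proof}

\begin{thm}\label{general}
Let $W=B_m$ or $W=S_m$. Every normalised exact spectral map is the radial map of an isoparametric submanifold of type $(R,k)$.
\end{thm}
\begin{proof}
Take for $\cC$ the chamber $y_1\geq\dots\geq y_m$, with $y_m\geq0$ for $B_m$. Let $O$ be the open set where $\sigma$ is regular. On $O$ put $\nu_i=\nabla\sigma_i$ and $\xi_w=\sum w_i\nu_i$. For $w\in\cC$, convexity and homogeneity give $\ip{\xi_w(u)}v\leq\ip w{\sigma(v)}$ for all $v$. Taking $v=\xi_w(u)$ shows that
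\begin{equation}\label{sat}
w\in\cC,\quad|\xi_w(u)|=|w|\quad\Longrightarrow\quad\sigma(\xi_w(u))=w .
\end{equation}

We first prove that the $\nu_i$ are orthonormal. Let $q=3$ for $B_m$ and $q=2$ for $S_m$. Put $p=\sum y_i^{q+1}/(q+1)$ and $\Phi=\nabla p^\sigma$. Let $O^+$ be the nonempty open set where $\sigma_1>\dots>\sigma_m>0$. For $v\in O^+$ we have $\Phi(v)=\xi_w(v)$ with $w=\sigma(v)^q$, the power being taken coordinatewise. By Lemmas \ref{glue} and \ref{energy}, $|\Phi(v)|=|w|$. So $\sigma(\Phi(v))=\sigma(v)^q$ by (\ref{sat}), and $\Phi$ maps $O^+$ into itself.

Let $u,v\in O^+$ with $u\sim v$. Lemma \ref{lip}(a) gives $d\sigma_v(u)=\sigma(u)$. Hence $\ip u{\Phi(v)}=\ip{\sigma(u)}{\sigma(v)^q}$, that is, $u\sim\Phi(v)$. Starting from $u\sim u$, we obtain $u\sim\Phi^j(u)$, and so
$$
d\sigma_u(\Phi^j(u))=\sigma(u)^{q^j},\qquad j\geq0 .
$$
The contraction $d\sigma_u$ preserves the length of $\Phi^j(u)$. Therefore $d\sigma_ud\sigma_u^T$ fixes each $\sigma(u)^{q^j}$. These vectors span $\R^m$, since a generalised Vandermonde determinant with distinct positive nodes is nonzero. So the $\nu_i$ are orthonormal on $O^+$. The polynomial identities $\ip{\nabla f^\sigma}{\nabla h^\sigma}=\ip{\nabla f}{\nabla h}^\sigma$ then hold everywhere, and the $\nu_i$ are orthonormal on $O$.

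Now (\ref{sat}) gives $f^\sigma(\xi_w(u))=f(w)$ for $u\in O$ and $w\in\cC$. Being polynomial in $w$, this holds for all $w\in\R^m$. Let $w$ be regular, choose $g\in W$ with $gw\in\cC$, and put $v=\xi_w(u)\in O$. For $w'$ near $w$ we have $\sigma(\xi_{w'}(u))=gw'$. So $d\sigma_v(\xi_{w'}(u))=gw'$ for all $w'$. Since the lengths agree,
\begin{equation}\label{frame}
\xi_{w'}(u)=\xi_{gw'}(v).
\end{equation}
With $g=1$ and $u=\xi_{\sigma(u)}(u)$, this says that $\nu_i$ is locally constant in the directions $\nu_j$. The Hessian of $\sigma_i$ is symmetric, so $d\nu_i$ takes values orthogonal to all $\nu_j$. Thus the $\nu_i$ form a parallel normal frame on each regular level set.

Fix a regular $w_0\in\cC$, regarded also as a point of $\fa$. Let $\cM$ be the component of $\sigma^{-1}(w_0)$ through it; it is compact. By the Ricci equation, the symmetric operators $d\xi_w$ on $T_u\cM$ commute. Their joint eigenvalues are linear forms $\ell(w)$ with $\ell(w_0)=1$. For regular $w$, (\ref{frame}) shows that $\xi_w|_{\cM}$ has the smooth left inverse $\xi_{gw_0}$, so $\ell(w)\neq0$. Hence $\ker\ell$ is a reflecting hyperplane, and $\ell(w)=\ip\alpha w/\ip\alpha{w_0}$ for some $\alpha\in R$.

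There are finitely many such forms, so their multiplicities are constant on $\cM$. At the point $w_0$, (\ref{star}) shows that $d\xi_w$ acts on $V_\alpha$ as $\ip\alpha w/\ip\alpha{w_0}$. The multiplicities are therefore the $k_\alpha$. Finally, $f^\sigma(\xi_w(u))=f(w)$ says that $\sigma$ is the radial map.
\end{proof}

\begin{thm}\label{main}
In a full Gaussian model for $(m,\beta,n)$, the numbers $\beta$ and $\gamma$ are integers, with $\gamma\geq0$. The polynomial $P(z,u)$ depends only on the orthogonal projection of $u$ on a subspace of dimension $\beta mn$. On that subspace, $\sqrt\lambda$ is the radial map of an isoparametric submanifold of type $(m;\beta,\gamma)$.

Conversely, every such submanifold gives a full Gaussian model, and then $\lambda(X+\mu)$ has the law $\mathcal L^\beta_m(n,\lambda(\mu))$ for every $\mu\in\cE$.
\end{thm}
\begin{proof}
The first part follows from Lemmas \ref{red} and \ref{peirce} and Theorem \ref{general}.

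Conversely, the radial map $\sigma$ is spectral by (I1). For regular $w$, the map $(u,w)\mapsto\xi_w(u)$ is a local diffeomorphism. In these coordinates the $w$-directions are Euclidean and orthogonal to the $u$-directions, and the volume factor is proportional to $\prod|\ip\alpha w|^{k_\alpha}$. Hence $\Delta f^\sigma=(Lf)^\sigma$, and $\mathbb Ef^\sigma(X+\mu)=(e^{L/2}f)(\sigma(\mu))$. Now use (\ref{mom}), with $P=\prod(z-\sigma_i^2)$ and with $M_i=\nu_i(u)$ for any fixed $u\in\cM$.
\end{proof}

\section{Admissible parameters and the octonion case}\label{sec4}

\begin{thm}\label{list}
For $m\geq3$, a full Gaussian model exists if and only if one of the following holds:
\begin{itemize}
\item[(a)] $\beta\in\{1,2,4\}$ and $n\geq m$ is an integer;
\item[(b)] $\beta\in\{2,4\}$ and $n=m\pm\frac12$;
\item[(c)] $\beta\in\{4,8\}$, $m=3$ and $n=\frac94$.
\end{itemize}
The submanifold in Theorem \ref{main} is then a principal orbit of an isotropy representation on one of the spaces in Table \ref{tab}.

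For $m=2$, a full Gaussian model exists if and only if $\beta$ and $\gamma=\beta(n-1)-1$ are integers and one of the following holds: $\gamma=0$; $(\beta,\gamma)$ is $(2,2)$, $(4,5)$ or $(5,4)$; or $\gamma\geq1$ and $2^{\phi(\min(\beta,\gamma)-1)}$ divides $\beta n$.
\end{thm}

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
Space & $\beta$ & $\gamma$ & $n$\\
\hline
real, complex or quaternion $p\times m$, $p\geq m$ & $1,2,4$ & $\beta(p-m+1)-1$ & $p$\\
complex symmetric, order $m$ & 1 & 1 & $m+1$\\
real antisymmetric, order $2m$ & 2 & 0 & $m-1/2$\\
real antisymmetric, order $2m+1$ & 2 & 2 & $m+1/2$\\
quaternion anti-Hermitian, order $m$ & 2 & 2 & $m+1/2$\\
complex antisymmetric, order $2m$ & 4 & 1 & $m-1/2$\\
complex antisymmetric, order $2m+1$ & 4 & 5 & $m+1/2$\\
traceless quaternion Hermitian, order $4$ & 4 & 0 & $9/4$\\
complexified Albert algebra & 8 & 1 & $9/4$\\
\hline
\end{tabular}
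\caption{The full Gaussian models for $m\geq3$. In the last two rows, $m=3$.}\label{tab}
\end{table}

\begin{proof}
Let $m\geq3$. By Theorem \ref{main}, (I1) and (I2), we need the irreducible symmetric spaces whose restricted root system is $B_m$, $C_m$, $BC_m$ or $D_m$, including $D_3=A_3$. We take them from \citet[Chapter X]{h:78}. In the order of Table \ref{tab}, and up to local isomorphism, they are the noncompact spaces of the groups
\begin{gather*}
SO(p,m),\ SU(p,m),\ Sp(p,m);\quad Sp(m,\R);\quad SO(2m,\mathbb C);\quad SO(2m+1,\mathbb C);\\
Sp(m,\mathbb C);\quad SO^*(4m);\quad SO^*(4m+2);\quad SU^*(8);\quad E_{7(-25)} .
\end{gather*}
Their multiplicities are as displayed, and $n=m-1+(\gamma+1)/\beta$. The two classes of hyperplanes of $B_m$ cannot be interchanged, as they have $m(m-1)$ and $m$ members.

For $m=2$ and $\gamma>0$, apply (I4), noting that $\beta+\gamma+1=\beta n$. For $\gamma=0$, a product of two spheres of dimension $\beta$ has the required type.
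\end{proof}

A noncentrality of small fixed rank already restricts $\beta$, however large $m$ may be.

\begin{thm}\label{lowrank}
Suppose that a Gaussian model of rank $r$ exists for $(m,\beta,n)$. If $r\geq2$, then $\beta$ is an integer. If $r\geq3$, then $\beta\in\{1,2,4,8\}$. If $r\geq4$, then $\beta\in\{1,2,4\}$.
\end{thm}
\begin{proof}
A model of rank $r$ is also a model of every smaller rank, so we may take $r=2,3$ or $4$. Apply Lemma \ref{loc} at $x_0=(1^r,0^{m-r})$, whose stabiliser is $S_r\times B_{m-r}$. The first $r$ components of $\sigma'$ form an exact spectral map for $S_r$ on $\R^r$, which we normalise by Lemma \ref{red}. By Lemma \ref{peirce}, $\beta$ is an integer.

Theorem \ref{general} gives an isoparametric submanifold with root system $A_{r-1}$ and multiplicity $\beta$. It lies in an affine hyperplane, in which it is full and irreducible, of codimension $r-1$. For $r=3$ apply (I3). For $r=4$ apply (I2): the symmetric spaces of type $A_3$ have multiplicities $1$, $2$ and $4$.
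\end{proof}

In the other direction, models of lower rank exist for parameters that Theorem \ref{list} excludes.

\begin{thm}\label{construct}
\begin{itemize}
\item[(a)] If $\beta$ and $\beta n$ are integers, a Gaussian model of rank one exists.
\item[(b)] Let $n\geq2$ be an integer, let $\mathbf A$ be an $n\times2$ octonion matrix, and put $\mathbf G=\mathbf A^*\mathbf A$. Then $z^2-z\tr\mathbf G+\det\mathbf G$ gives a full Gaussian model for $(2,8,n)$.
\item[(c)] Let $n\geq3$ be an integer, and let $b$ and $y$ be octonion columns of lengths $2$ and $n-2$. On the space of triples $(\mathbf A,b,y)$, the polynomial
$$
P=(z-|y|^2)(z^2-z\tr\mathbf G+\det\mathbf G)-z\{(z-\tr\mathbf G)|b|^2+\re\tr(\mathbf G(bb^*))\}
$$
gives a Gaussian model of rank two for $(3,8,n)$.
\end{itemize}
In (b) and (c), $M_1$ and $M_2$ are the diagonal matrix units of $\mathbf A$.
\end{thm}
\begin{proof}
(a) Let $\mathbf B$ be upper bidiagonal, with $\mathbf B_{ii}=|u_i|$ and $\mathbf B_{i,i+1}=|v_i|$, where $u_i\in\R^{\beta(n-i+1)}$ and $v_i\in\R^{\beta(m-i)}$. The characteristic polynomial of $\mathbf B^T\mathbf B$ is polynomial in the squares of these entries, with the required homogeneity. By \citet{de:02}, standard Gaussian vectors give the central law, and $|u_1|^2=\sum\pi_i\lambda_i$, where $\pi$ is Dirichlet with parameters $\beta/2$ and independent of $\lambda$.

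A mean of length $|x|$ for $u_1$ multiplies the density of $\mathbf B$ by
$$
e^{-x^2/2}\,{}_0F_1(\beta n/2;x^2|u_1|^2/4).
$$
Moreover $\mathbb E_\pi(\sum\pi_i\lambda_i)^k=C^\beta_{(k)}(\lambda)/C^\beta_{(k)}(1^m)$, since both sides are proportional to the coefficient of $t^k$ in $\prod(1-t\lambda_i)^{-\beta/2}$ and equal $1$ at $\lambda=1^m$. This gives (\ref{law}).

(b) Let $g_1\geq g_2$ be the roots. The form $\mathbf G_{11}-\mathbf G_{22}$ and the eight components of $2\mathbf G_{12}$ are the quadratic forms of nine anticommuting symmetric involutions of $\R^{16n}$. Their squares add up to $(g_1-g_2)^2$. By \citet{fkm:81}, the regular level sets of this sum on the sphere are isoparametric, with multiplicities $8$ and $8n-9$. The first belongs to the focal set $g_1=g_2$. So $\sqrt g$ is a radial map of type $(2;8,8n-9)$, and Theorem \ref{main} applies.

(c) The quadratic form $b\mapsto\re\tr(\mathbf G(bb^*))$ on $\R^{16}$ has eigenvalues $g_1,g_2$, each eight times. Let $\eta_1,\eta_2$ be the squared lengths of the corresponding components of $b$, and let $\eta_3=|y|^2$. Given $\mathbf A$, these are independent chi-square variables with $8$, $8$ and $8(n-2)$ degrees of freedom. We have
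$$
\frac{P}{z(z-g_1)(z-g_2)}=1-\frac{\eta_1}{z-g_1}-\frac{\eta_2}{z-g_2}-\frac{\eta_3}{z}.
$$
So $\eta\mapsto\lambda$ is a bijection from $(0,\infty)^3$ onto the set $\lambda_1>g_1>\lambda_2>g_2>\lambda_3>0$. Taking residues,
$$
\eta_j=\frac{\prod_i|\lambda_i-g_j|}{g_j(g_1-g_2)}\ \ (j=1,2),\qquad\eta_3=\frac{\lambda_1\lambda_2\lambda_3}{g_1g_2},\qquad\sum\eta_j=\sum\lambda_i-\sum g_j .
$$
By Cauchy's determinant, $|\partial\eta/\partial\lambda|=V(\lambda)/\{g_1g_2(g_1-g_2)\}$, where $V(\lambda)=\prod_{i<j}(\lambda_i-\lambda_j)$. Using (b), the joint density of $(g,\lambda)$ is a constant times
$$
e^{-(\sum\lambda_i+\sum\omega_j)/2}\,V(\lambda)\prod_i\lambda_i^{4n-9}\,(g_1-g_2)\prod_{i,j}|\lambda_i-g_j|^3
\sum_{k,\kappa}\frac{C^8_\kappa(g)\,C^8_\kappa(\omega)}{4^kk!\,[4n]^8_\kappa\,C^8_\kappa(1^2)} .
$$
The integral formula of \citet{oo:97} states that, over the interlacing $g$,
$$
\int(g_1-g_2)\prod_{i,j}|\lambda_i-g_j|^3\,\frac{C^8_\kappa(g)}{C^8_\kappa(1^2)}\,dg=c'\,V(\lambda)^7\,\frac{C^8_\kappa(\lambda)}{C^8_\kappa(1^3)},
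$$
with $c'$ independent of $\kappa$ and $\lambda$. All terms are nonnegative, so we may integrate term by term. The result is (\ref{law}) with noncentralities $(\omega_1,\omega_2,0)$.
\end{proof}

Part (a) is the noncentral form of the rank one device of \citet{bv:13}. The central case of (b) is due to \citet{f:17}. The change of variables in (c) is that of \citet{fr:05}; what matters here is that the resulting characteristic polynomial is polynomial in the octonion entries.

\begin{cor}\label{oct}
Let $\beta=8$ and let $n\geq m\geq2$ be integers. A full Gaussian model exists if and only if $m=2$. For $m=3$ the largest possible rank is exactly two. For $m\geq4$ it is at most three.
\end{cor}
\begin{proof}
Combine Theorems \ref{list}, \ref{lowrank} and \ref{construct}.
\end{proof}

Thus, for $m\geq3$, no definition of the characteristic polynomial of $\mathbf X^*\mathbf X$ with coefficients as in Definition \ref{model} makes the noncentral formula of \citet{dg:10} true for $n\times m$ Gaussian octonion matrices. This is already so for scalar covariance and real diagonal means.

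\section*{Conclusions}

Among homogeneous polynomial constructions from a Gaussian vector, the noncentral Wishart law with $m$ free noncentralities forces an isoparametric structure. For $m\geq3$ only the spaces of Table \ref{tab} occur. The octonions appear there once, in the complexified Albert algebra, with $n=9/4$. The central and rank one laws do not force this structure, and neither does rank two when $m=3$.

We have not classified the models of rank less than $m$. In particular, we leave open whether rank two with $m\geq3$ forces $\beta\in\{1,2,4,8\}$, and whether rank three is possible for $\beta=8$ and $m\geq4$.

\end{document}
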